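# On Learning with Qualitative Dissimilarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yang and Feng (2007) proved that a vote over random pairs of examples learns from any good dissimilarity function, and that goodness is preserved by strictly increasing transformations. We ask how much of this survives rounding to finitely many ordered levels. For symmetric dissimilarities and equally likely classes, we study the least error that can be guaranteed over all good problems with any bounded number of levels and examples. If the levels may be tuned to the training sample, and separately for each training example, this error is exactly $1/2-\gamma$ for strongly $(0,\gamma)$-good functions. That is the guarantee of a single random pair before rounding. If one set of levels is chosen before the sample is drawn, strong $(\varepsilon,\gamma)$-goodness allows one to beat chance if and only if $\gamma>(1+\varepsilon)^2/8$, and two levels then suffice. For $\varepsilon=0$ we find the exact error in this model too; it is $1-\sqrt{2\gamma}$ when $\gamma\ge 9/50$. These lower bounds hold for metrics.

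## 1. Introduction

Dissimilarities are seldom known exactly. A human judge reports them on a scale of a few grades, and a computer stores a few digits. A decision tree built on the dissimilarity representation (Pekalska & Duin, 2005) compares each of them with a few thresholds. In each case the classifier sees only which of finitely many intervals contains each value.

This is harmless in the theory of Balcan and Blum (2006). Their condition concerns weighted averages of a bounded similarity, so $O(1/\gamma)$ evenly spaced levels preserve half of a margin $\gamma$.

Wang, Yang and Feng (2007) gave a condition of another kind. They call $d$ strongly $(\varepsilon,\gamma)$-good if all but an $\varepsilon$ mass of examples are closer to a random example of their own class than to one of the other class with probability at least $1/2+\gamma$. A vote over $O(\gamma^{-2}\ln(1/\delta))$ random pairs then has error at most $\varepsilon+\delta$, and their Proposition 2 shows that strictly increasing transformations preserve the condition. They also report that their algorithm remains accurate on digit images when distances are rounded to as few as three levels. Rounding is not strictly increasing, so their theory does not cover this experiment.

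Later work generalized the condition (Wang et al., 2009; Kar & Jain, 2011) and built kernels and boosting algorithms from comparisons (Kleindessner & von Luxburg, 2017; Perrot & von Luxburg, 2019). We know of no earlier bound, upper or lower, on what this form of goodness guarantees after rounding.

We give exact answers for symmetric dissimilarities and equally likely classes. They are worst-case guarantees, like the original theorem: the numbers of levels and examples may be arbitrarily large, but they may not depend on the problem.

With levels tuned to the training sample, the best guarantee for strongly $(0,\gamma)$-good functions is $1/2-\gamma$. So the whole benefit of voting is lost. With levels fixed before the sample is drawn, nothing better than guessing can be guaranteed up to $\gamma=1/8$, and we determine the error for every larger $\gamma$. Table 1 gives some values. We also locate the threshold for every $\varepsilon$, and prove a bound for weighted goodness that is exact in an explicit range.

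*Table 1. Best worst-case error for symmetric, strongly $(0,\gamma)$-good dissimilarities and equally likely classes.*

| $\gamma$ | 0.05 | 0.125 | 0.15 | 0.18 | 0.32 | 0.5 |
|---|---|---|---|---|---|---|
| No rounding (Wang et al., 2007) | 0 | 0 | 0 | 0 | 0 | 0 |
| Tuned levels (Theorem 6) | 0.45 | 0.375 | 0.35 | 0.32 | 0.18 | 0 |
| Fixed levels (Theorem 9) | 0.5 | 0.5 | ≈0.425 | 0.4 | 0.2 | 0 |

One idea drives both the upper and the lower bounds. An example can hide its label by packing many of its distances into a narrow interval of its own, where they can be compared but where no boundary between levels is likely to fall. We say that it *owns* these distances. By symmetry each distance has two endpoints, and essentially only one of them can own it. This limits how many examples can hide.

Sections 2.1 and 2.2 set up the models and tools. Sections 2.3 and 2.4 treat tuned and fixed levels, Section 2.5 examines the assumptions, and Section 3 concludes.

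## 2. Theory

### 2.1. Notations

A *problem* consists of a distribution $P$ on $X\times\{-1,1\}$ with $P(y=1)=1/2$ and a symmetric measurable function $d:X\times X\to[0,\infty)$. The space $X$ is standard Borel. The class conditional distributions are $P_+$ and $P_-$, and $\mu=(P_++P_-)/2$. We put $\operatorname{sign}(0)=0$ and $t_+=\max(t,0)$. Throughout, $0\le\varepsilon<1$, $0<\gamma\le1/2$ and $B\ge1$.

**Definition 1** (Wang et al., 2007) *A problem is $(\varepsilon,\gamma,B)$-good if there are distributions $\tilde P_\pm\le\sqrt B\,P_\pm$ such that at least a $1-\varepsilon$ mass of examples $(x,y)$ satisfy*

$$\Pr_{x'\sim\tilde P_y,\ x''\sim\tilde P_{-y}}\big(d(x,x')<d(x,x'')\big)\ge 1/2+\gamma .$$

*Such examples are called good. The problem is strongly $(\varepsilon,\gamma)$-good if this holds with $B=1$.*

We allow equality in the density bound so that one definition covers both notions.

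A *scale* with $k$ levels is a nondecreasing map $q:[0,\infty)\to\{1,\dots,k\}$. A learner knows the problem, receives $n$ independent training examples, and predicts the label of an independent test example $x$. Its error is averaged over all randomness.

**Definition 2** *With a **fixed scale**, the learner chooses $q$ before any example is drawn. It sees the training labels and the values of $q\circ d$ on all pairs of the $n+1$ examples.*

*With **tuned scales**, the learner sees the training examples $(x_i,y_i)$ in full. It then chooses a scale $q_i$ for each of them and sees the values $q_i(d(x,x_i))$.*

*For given $k$ and $n$, take the supremum over $(\varepsilon,\gamma,B)$-good problems of the best achievable error. The infimum of this quantity over $k$ and $n$ is denoted by $E_{\rm fix}(\varepsilon,\gamma,B)$ or $E_{\rm tun}(\varepsilon,\gamma,B)$. We omit $B$ when $B=1$.*

Clearly $E_{\rm tun}\le E_{\rm fix}\le1/2$.

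The *$K$-quantile scale* of a distribution $\nu$ on $[0,\infty)$ is built from the points $t_i=\min\{t:\nu[0,t]\ge i/K\}$, $1\le i<K$. Each of these points is a level by itself. The intervals that remain are the *thin* levels, and each has $\nu$-mass at most $1/K$. There are fewer than $2K$ levels.

In all upper bounds, $q$ denotes the $K$-quantile scale of $d(x,x')$ for independent $x,x'\sim\mu$. For a measure $C$ on $X$, put

$$L_j(x)=\{x':q(d(x,x'))=j\},\qquad T_C(x)=\Big(\sum_{j\text{ thin}}C(L_j(x))^2\Big)^{1/2}.$$

For independent $x_\pm\sim\tilde P_\pm$, the exact and rounded votes are

$$S(x)=E\operatorname{sign}[d(x,x_-)-d(x,x_+)],\qquad s(x)=E\operatorname{sign}[q(d(x,x_-))-q(d(x,x_+))].$$

Let $\tau(x)$ be the probability that these two distances lie in the same thin level. The two signs can differ only in that event, and good examples have $yS(x)\ge2\gamma$. With $\tilde\mu=(\tilde P_++\tilde P_-)/2$, this and the AM–GM inequality give

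$$y\,s(x)\ge2\gamma-\tau(x)\ \text{ for good }(x,y),\qquad \tau(x)\le T_{\tilde\mu}(x)^2 .\tag{1}$$

### 2.2. Tools for the Upper Bounds

Use the first $N$ training examples as prototypes, each with a scale of at most $k$ levels. A *rule* is a possibly randomized classifier that depends on $x$ only through its $N$ levels. It may depend on the problem and the prototypes in any way.

We call an error $e$ *attainable* if for every $\delta>0$ some rule has average error at most $e+\delta$, with $N$ depending only on $\delta$ and the numerical parameters.

**Lemma 3** *If a rule has average error $e$, then a learner that sees only levels and labels has error at most $e+\sqrt{k^N/n'}$, using $n'$ further examples.*

**Proof:** The levels divide $X$ into at most $k^N$ cells. In each cell predict the majority label of the further examples. The excess over the best rule is at most the sum, over cells $Q$, of the absolute error in the empirical estimate of $E[yI(x\in Q)]$. Its expectation is at most $\sum_Q\sqrt{\mu(Q)/n'}\le\sqrt{k^N/n'}$. □

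It therefore suffices to show that errors are attainable. By importance weighting, $s(x)$ and $\tau(x)$ are means, over a random pair of prototypes, of variables bounded by $4B$ that depend on $x$ only through its $q$-levels. So a rule can estimate any Lipschitz function of $(s,\tau)$ to any mean absolute error, uniformly over problems.

One such function is the *cautious vote*, defined for $0<\eta<\gamma$ by

$$g_\eta=\operatorname{clip}_{[-1,1]}(s/\eta)\cdot\operatorname{clip}_{[0,1]}\big((2\gamma-\eta-\tau)/\eta\big).$$

By (1), every good example satisfies

$$y\,g_\eta(x)\ge0,\qquad\text{and}\qquad y\,g_\eta(x)=1\ \text{ if }\tau(x)\le2\gamma-2\eta .\tag{2}$$

The next lemma makes ownership precise. It is an approximate form of the counting inequality for tournament scores (Landau, 1953).

**Lemma 4** *Let $\pi$ be a distribution on $X$ such that every thin level has probability at most $\kappa$ under $\pi\times\pi$. For $h>0$ let*

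$$\omega(x,x')=\min\{1,\ \pi(L_j(x))/h\}\quad\text{if }j=q(d(x,x'))\text{ is thin},$$

*and let $\omega=0$ otherwise. Write $[\alpha,\beta]=\iint\omega(x,x')\,d\alpha(x)\,d\beta(x')$. If $C\le\pi$ has mass $m$ and $R=\pi-C$, then*

$$[C,C]\le \frac{m^2}{2}+\frac{\kappa}{h^2},\qquad [C,R]+[R,C]\le m(1-m)+\frac{\kappa}{h^2},\tag{3}$$

$$\int\omega(x,x')\,dC(x')\ge T_C(x)\quad\text{whenever }T_C(x)\ge h.\tag{4}$$

*Moreover, for $0<\rho\le1$,*

$$\pi\{T_\pi\ge\rho\}\le2(1-\rho)+2\sqrt\kappa/\rho .\tag{5}$$

**Proof:** Since $0\le\omega\le1$,

$$\omega(x,x')+\omega(x',x)\le1+\omega(x,x')\,\omega(x',x).$$

By the symmetry of $d$, both factors on the right refer to the same level. Their product is therefore at most $h^{-2}\sum_{j\text{ thin}}\pi(L_j(x))\pi(L_j(x'))$. If $\nu_j$ is the probability of level $j$, this bound has mean $h^{-2}\sum_{j\text{ thin}}\nu_j^2\le\kappa/h^2$ under $\pi\times\pi$. Integrating over $C\times C$ and over $C\times R$ gives (3).

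If $T_C(x)\ge h$, then $\min\{1,\pi(L_j(x))/h\}\ge C(L_j(x))/T_C(x)$ for thin $j$. Multiplying by $C(L_j(x))$ and summing gives (4).

For (5), take $h=\rho$ and let $C$ be the restriction of $\pi$ to $\{T_\pi\ge\rho\}$. Inequality (4) for the measure $\pi$, together with (3), gives

$$\rho m\le[C,\pi]\le m-m^2/2+2\kappa/\rho^2 .$$

Thus $m\,(m-2(1-\rho))\le4\kappa/\rho^2$, which implies (5). □

The last tool is a version of the hard-core lemma of Impagliazzo (1995), with the sharp factor of two due to Holenstein (2005). It says that error $m/2$ can be attained, where $m$ is the mass of a part of the data on which the two classes look alike.

**Lemma 5** *Let $B=1$ and $0<\theta<1$. Give each $z\in X$, measurably, a scale $q_z$ that refines $q$ and has at most $k$ levels. Let $g$ be a Lipschitz function of $(s,\tau)$ with values in $[-1,1]$. Then there are measures $C_\pm\le P_\pm$ with the following properties. If $m$ is the mass of $C=(C_++C_-)/2$, the error $m/2+\theta$ is attainable. Furthermore,*

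$$\int\Delta\,d\mu\le4\sqrt{k\theta},\qquad\Big|\int g\,d(C_+-C_-)\Big|\le4\sqrt\theta,\tag{6}$$

*where $\Delta(z)=\sum_j\big|(C_+-C_-)\{x:q_z(d(z,x))=j\}\big|$.*

**Proof:** Map $x$ to the vector $\Phi(x)\in L^2(\mu;\mathbb R^k)\oplus\mathbb R$ whose first part is $(z,j)\mapsto I(q_z(d(z,x))=j)$ and whose last coordinate is $g(x)$. Let $\psi(t)=\theta\ln(1+e^{(1-t)/\theta})$, and let $w$ minimize the differentiable, strongly convex function

$$E\,\psi(y\langle w,\Phi(x)\rangle)+\theta\|w\|^2/2 .$$

Put $f=\langle w,\Phi\rangle$ and $\alpha(x,y)=-\psi'(yf(x))\in(0,1)$. Let $C_\pm$ have density $\alpha(\cdot,\pm1)$ with respect to $P_\pm$, so that $m=E\alpha$. The gradient vanishes at $w$, hence

$$\theta w=E[\alpha y\Phi]=\tfrac12\int\Phi\,d(C_+-C_-).\tag{7}$$

Comparison with $w=0$ gives $\theta\|w\|^2/2\le\psi(0)\le2$. So $\|\int\Phi\,d(C_+-C_-)\|^2\le16\theta$, and (6) follows by Cauchy–Schwarz.

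For every real $t$ we have $t_+-t/(1+e^{-t/\theta})=|t|/(1+e^{|t|/\theta})\le\theta$. Taking $t=1-yf$ and using (7),

$$E(1-yf)_+\le E[\alpha(1-yf)]+\theta=m-\theta\|w\|^2+\theta\le m+\theta .$$

A random sign with mean $\operatorname{clip}_{[-1,1]}f(x)$ errs with probability at most $(1-yf(x))_+/2$.

Finally, $f(x)=E_z\,w(z,q_z(d(z,x)))+w_0\,g(x)$, where $w_0$ is the last coordinate of $w$. By (7) all entries of $w$ are at most $1/\theta$ in absolute value. Averaging over the prototypes therefore estimates $f$ to any mean absolute error, uniformly over problems. □

We will also use an elementary fact. If $M$ is an antisymmetric matrix with entries in $[-1,1]$, and $c^+,c^-$ are nonnegative vectors of sum at most one, then

$$|(c^+)^\top Mc^-|=|(c^+-c^-)^\top Mc^-|\le\|c^+-c^-\|_1 .\tag{8}$$

### 2.3. Learning with Tuned Scales

In the constructions we specify a bounded symmetric function $D$ on almost all pairs, and set it to zero on the remaining ones. Adding a large constant off the diagonal, and keeping zero on it, turns $D$ into a metric. This changes neither goodness nor what scales can reveal. For $t,t'\in[0,1)$ we write $t'\ominus t$ for their difference modulo one.

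**Theorem 6** *For every $\gamma$, $E_{\rm tun}(0,\gamma)=1/2-\gamma$. The lower bound holds for metrics.*

**Proof:** *Lower bound.* An example has three independent components. They are a uniform label $y$, a uniform height $t\in[0,1)$, and a group, which is $V$ with probability $v=2\gamma$ and $A$ with probability $a=1-v$. Fix a small $\zeta>0$ and define $D$ as follows.

- If $x,x'\in V$, then $D=-1$ for equal labels and $D=3$ for different labels.
- If $x\in A$ and $x'\in V$, then $D=t+\zeta I(y\ne y')$.
- If $x,x'\in A$ and $0<t'\ominus t<1/2$, then $D=t+\zeta t'$.

Let $x\in A$, and let $Y$ be its distance to a random point of $A$ with a given label. The law of $Y$ is atomless and does not depend on that label. It gives mass at least $1/2$ to $(t,t+\zeta)$. The probability in Definition 1 is therefore

$$v^2+va\big[\Pr(Y>t)+\Pr(Y<t+\zeta)\big]+\frac{a^2}2\ \ge\ v^2+\frac32va+\frac{a^2}2=\frac12+\gamma .$$

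For $x\in V$ the comparison is correct whenever either prototype is in $V$, and with probability at least $1/2$ otherwise. This gives at least $1-a^2/2\ge1/2+\gamma$. So the problem is strongly $(0,\gamma)$-good.

Suppose the test example is in $A$. Almost surely its label affects only distances that equal $t$ or $t+\zeta$. The scales are independent of $t$, so one of them separates these two values with probability at most $nk\zeta$. Otherwise the learner's input is the same for both test labels. The error is thus at least $(a-nk\zeta)/2$, which tends to $1/2-\gamma$ as $\zeta\to0$.

*Upper bound.* Let $q_z$ be the common refinement of $q$ and the $K$-quantile scale of $d(z,x)$, $x\sim\mu$. It has at most $4K$ levels. Apply Lemma 5 with $g=s$, and Lemma 4 with $\pi=\mu$ and $\kappa=1/K$. Put $R_\pm=P_\pm-C_\pm$ and $v=1-m$.

Fix $z$. The difference $S(z)-s(z)$ is the integral of $\operatorname{sign}[d(z,x_-)-d(z,x_+)]$, under $P_+\times P_-$, over pairs that lie in a common thin level of $q$. We bound two parts of it.

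On $C_+\times C_-$, replace $d$ by $q_z\circ d$ in the sign. This affects only pairs in a common level of $q_z$ that is not a single point. By AM–GM such pairs have mass at most $1/K$. The new integral is an antisymmetric form in the masses of the levels of $q_z$, so by (8) it is at most $\Delta(z)$ in absolute value.

For the remaining part, write $C_j^\pm,R_j^\pm,C_j,R_j$ for the measures of $L_j(z)$. Its total mass is

$$\sum_{j\text{ thin}}\big(R_j^+R_j^-+R_j^+C_j^-+C_j^+R_j^-\big)\le v^2+2\sum_{j\text{ thin}}R_jC_j+\Delta(z).$$

Here we used $R_j^+R_j^-\le R_j^2$ and $C_j^\pm\le C_j+|C_j^+-C_j^-|/2$. Also, $R_j\le v\min\{1,\mu(L_j(z))/h\}+h$, because $R_j$ is at most both $v$ and $\mu(L_j(z))$. Together these give

$$|S(z)-s(z)|\le v^2+2v\int\omega(z,x)\,dC(x)+2h+2\Delta(z)+1/K .$$

Almost every example has $yS\ge2\gamma$. By (6) and (3),

$$2\gamma m\le\frac12\int S\,d(C_+-C_-)\le2\sqrt\theta+\int|S-s|\,dC\le mv^2+vm^2+\xi=m(1-m)+\xi,$$

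where $\xi=2\sqrt\theta+2/(Kh^2)+2h+16\sqrt{K\theta}+1/K$. Hence $m\le1-2\gamma+\sqrt\xi$.

Choosing $h$, then $K$, then $\theta$ makes $\xi$ arbitrarily small. The attainable error $m/2+\theta$ is then at most $1/2-\gamma$ plus an arbitrarily small term. □

The lower bound applies to all trees, forests and boosted stumps that threshold individual coordinates $d(x,x_i)$, provided their size is bounded in terms of $n$. It also applies to methods that see $x$ only through comparisons of $d(x_i,x)$ with $d(x_i,x_j)$, since these define tuned scales. The vote of Wang et al. escapes it by comparing two distances *from the test example* with each other.

### 2.4. Learning with a Fixed Scale

With a fixed scale, the boundaries between levels cannot be placed inside the intervals owned by the training examples. More can then be hidden. One construction gives all the lower bounds of this section.

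**Proposition 7** *Let $a,u,v\ge0$ sum to one, and let $p\in[0,1]$. Suppose that*

$$a/2+u+v(1-p)\ge\sqrt{2\gamma},\tag{9}$$

$$v=0\quad\text{or}\quad1-(a+u)^2+(ap)^2\ge2\gamma .\tag{10}$$

*Then $E_{\rm fix}(\varepsilon,\gamma,B)\ge(1-v/\sqrt B)/2$ whenever $\varepsilon\ge u/\sqrt B$, even for metrics. If also $1-(a+u)^2\ge2\gamma$, then $\varepsilon\ge u/(2\sqrt B)$ suffices.*

**Proof:** Again an example has a uniform label, a uniform height and a group, all independent. The groups $A,U,V$ have probabilities $a/\sqrt B$, $u/\sqrt B$, $v/\sqrt B$, and a fourth group $W$ has the rest. Let $\tilde P_\pm$ be $P_\pm$ conditioned on not being in $W$.

Two points of $V$ have $D=-3$ if their labels agree and $D=5$ otherwise. Every other pair has an owner, chosen as follows.

- Within $A$, $U$ or $W$, the point $x$ owns its pair with $x'$ if $0<t'\ominus t<1/2$.
- Points of $W$ own their pairs with the other groups.
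- Points of $A$ own their pairs with $U$, and points of $U$ own their pairs with $V$.
- For $x\in V$ and $x'\in A$, the owner is $x$ if $t'\ominus t<p$, and $x'$ otherwise.

The *base value* of such a pair is the height of its owner. For a pair between $U$ and $V$ we shift it by $-2$ if the point of $V$ is positive, and by $+2$ if it is negative. We set $D=\text{base value}+\zeta I(y\ne y')$ for a small $\zeta>0$.

A comparison of two owned pairs is correct whenever the base value for the same-class prototype is at most that for the other prototype. If the two base values are independent and share a law with an atom of mass $\beta$, this has probability at least $(1+\beta^2)/2$. We check the groups in turn.

- For $x\in W$, all base values equal its height. So $x$ is good.
- For $x\in A$, the law of the base value is the same for both classes. It has an atom at the height of $x$ of mass $a/2+u+v(1-p)$. So $x$ is good by (9).
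- For $x\in V$, the comparison is correct if either prototype is in $V$. On $A\cup U$ the two classes give the same base values, with an atom of mass $ap$. The probability of a correct comparison is at least $1-(a+u)^2/2+(ap)^2/2$. So $x$ is good by (10).
- For positive $x\in U$, the comparison is again correct if either prototype is in $V$, and with probability at least $1/2$ otherwise. This gives at least $1-(a+u)^2/2$.

Thus all bad examples lie in $U$. Under the extra assumption they lie in its negative half.

Suppose the test example is not in $V$. Its base values do not depend on its label. Each is one of two uniform heights plus one of three shifts, and the scale was fixed in advance. So the scale separates one of them from that value plus $\zeta$ with probability at most $6nk\zeta$. Otherwise the learner's input does not depend on the test label. The error is at least $(1-v/\sqrt B-6nk\zeta)/2$, and we let $\zeta\to0$. □

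We first locate the point at which learning becomes possible. It is the same for two levels as for any larger number.

**Theorem 8** *Let $\gamma_\varepsilon=(1+\varepsilon)^2/8$. If $\gamma\le\gamma_\varepsilon$, then $E_{\rm fix}(\varepsilon,\gamma)=1/2$. If $\gamma>\gamma_\varepsilon$ and $\delta>0$, every strongly $(\varepsilon,\gamma)$-good problem has a fixed scale with two levels that gives error at most*

$$1/2-(\gamma-\gamma_\varepsilon)/2+\delta,$$

*from a number of examples depending only on $\varepsilon,\gamma,\delta$.*

**Proof:** The first claim is Proposition 7 with $a=1-\varepsilon$, $u=\varepsilon$, $v=0$ and $B=1$.

For the second, take $(1+\varepsilon)/2<\rho<\sqrt{2\gamma}$. By (5), the good examples $z$ with $T_\mu(z)<\rho$ have mass at least

$$\beta=2\rho-1-\varepsilon-2/(\rho\sqrt K),$$

which is positive for large $K$. By (1) each of them has $|s(z)|\ge2\gamma-\rho^2$.

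Fix such a $z$. Let $F_\pm$ be the distribution function of $q(d(z,x))$ for $x\sim P_\pm$. The function $\varphi(i)=E\operatorname{sign}[q(d(z,x_-))-i]$ is monotone with values in $[-1,1]$. Its mean is $s(z)$ under $F_+$ and zero under $F_-$. Summation by parts gives

$$|s(z)|\le2\max_j|F_+(j)-F_-(j)| .$$

So for some $j$, the test $q(d(z,x))\le j$ or its negation has error at most $1/2-(2\gamma-\rho^2)/4$.

One value of $j$ serves a set of examples $z$ of mass at least $\beta/(2K)$. Use the two-level scale that records whether $q\le j$. Among $N$ prototypes, one lies in that set except with probability $e^{-N\beta/(2K)}$. Apply Lemma 3, with $\rho$ close enough to $(1+\varepsilon)/2$. □

For $\varepsilon=0$ we can determine the whole error curve. Define

$$\lambda(m)=\sqrt{(m^2+2\gamma-1)_+},\qquad G(m)=m\sqrt{2\gamma}+(1-m)\lambda(m)-m+m^2/2 .$$

These quantities have a simple meaning when a mass $m$ of examples is hidden. Each hidden example must own a mass $\sqrt{2\gamma}$ of its distances. Each visible example must own a mass $\lambda(m)$ of its distances to hidden ones. The pairs available for both purposes have mass $m-m^2/2$.

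**Theorem 9** *Let $m^*$ be the largest $m\in[0,1]$ with $G(m)\le0$. Then $E_{\rm fix}(0,\gamma)=m^*/2$. This equals $1/2$ for $\gamma\le1/8$ and $1-\sqrt{2\gamma}$ for $\gamma\ge9/50$. For $1/8<\gamma<9/50$ it is strictly less than $1-\sqrt{2\gamma}$.*

**Proof:** Since $G$ is continuous and $G(0)=0$, the number $m^*$ exists. If $m^*>0$, apply Proposition 7 with $a=m^*$, $u=0$, $B=1$ and $p=\lambda(m^*)/m^*\le1$. Condition (9) is $G(m^*)\le0$, and (10) follows from the definition of $\lambda$. This proves the lower bound.

For the upper bound, apply Lemma 5 with $q_z=q$ and $g=g_\eta$, and Lemma 4 with $\pi=\mu$. By (2) and (6), $C\{\tau\le2\gamma-2\eta\}\le2\sqrt\theta$. Elsewhere $T_\mu\ge\sqrt{2\gamma-2\eta}$ by (1). Inequality (4), for the measure $\mu$, implies $\int\omega(x,x')\,d\mu(x')\ge T_\mu(x)-h$ for every $x$. Hence

$$[C,\mu]\ge m\sqrt{2\gamma-2\eta}-2\sqrt\theta-h .\tag{11}$$

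Let $m_\pm$ be the masses of $C_\pm$. For almost every $z$ we have $|S(z)|\ge2\gamma$. In the integral defining $S(z)$, the measure $P_+\times P_--C_+\times C_-$ contributes at most $1-m_+m_-$. On $C_+\times C_-$, rounding changes the integral by at most $T_C(z)^2$, and the rounded integral is at most $\Delta(z)$ in absolute value by (8). Thus

$$2\gamma\le1-m_+m_-+T_C(z)^2+\Delta(z).$$

Since $|m_+-m_-|\le\min\{1,\Delta(z)\}$, we have $m_+m_-\ge m^2-\Delta(z)$. It follows that $T_C(z)\ge\lambda(m)-\sqrt{2\Delta(z)}$. By (4), (6) and Jensen's inequality,

$$[R,C]\ge(1-m)\lambda(m)-\big(8\sqrt{2K\theta}\big)^{1/2}-h .\tag{12}$$

By (3), the left sides of (11) and (12) sum to at most $m-m^2/2+2/(Kh^2)$. Choosing $\eta$ and $h$, then $K$, then $\theta$, we can make $G(m)$ smaller than any given positive number, uniformly over problems. The function $G$ is continuous and positive on $(m^*,1]$. So $m\le m^*+\delta$ for any prescribed $\delta>0$, and Lemma 5 gives the upper bound.

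It remains to evaluate $m^*$. Put $r=\sqrt{2\gamma}$. If $r\le1/2$, then $G(1)=r-1/2\le0$ and $m^*=1$.

Otherwise let $m_0=2(1-r)<1$. Then $G>0$ on $(m_0,1]$, and $G(m_0)=(1-m_0)\lambda(m_0)$. Since $m_0^2+r^2-1=(1-r)(3-5r)$, the value $G(m_0)$ vanishes exactly when $r\ge3/5$, that is, when $\gamma\ge9/50$. □

The cautious vote alone gives a bound for the general definition.

**Theorem 10** *For $\gamma>1/8$,*

$$E_{\rm fix}(\varepsilon,\gamma,B)\le\varepsilon+\frac12-\frac{\sqrt{2\gamma}-1/2}{\sqrt B}.$$

*Equality holds if $2\big(1-\sqrt{2\gamma}+\varepsilon\sqrt B\big)\le\sqrt{1-2\gamma}$.*

**Proof:** Put $\rho=\sqrt{2\gamma-2\eta}$ and predict a random sign with mean $g_\eta(x)$. By (1) and (2), this attains error at most $\varepsilon+\frac12\mu\{T_{\tilde\mu}\ge\rho\}$.

Since $\tilde\mu\le\sqrt B\mu$, Lemma 4 applies with $\pi=\tilde\mu$ and $\kappa=B/K$. By (5),

$$\mu\{T_{\tilde\mu}<\rho\}\ge\big(2\rho-1-2\sqrt{B/K}/\rho\big)/\sqrt B .$$

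Taking $\eta$ small and $K$ large proves the inequality.

For equality, use the last part of Proposition 7 with $a=2(1-\sqrt{2\gamma})$, $u=2\varepsilon\sqrt B$ and $p=0$. Then (9) holds with equality, and the assumption of the theorem says that $1-(a+u)^2\ge2\gamma$. □

### 2.5. Discussion of the Conditions

Symmetry is necessary for any positive result. With uniform heights and labels, the asymmetric function $d(x,x')=t+\zeta I(y\ne y')$ is strongly $(0,1/2)$-good. The argument of Theorem 6 shows that the values $q_i(d(x,x_i))$ leave an error of at least $(1-nk\zeta)/2$.

Tuning removes the threshold at $1/8$ when $B=1$. Moderate weights bring it back.

**Proposition 11** *Let $B\ge4$. Then $E_{\rm tun}(0,\gamma,B)=1/2$ for $\gamma<1/8$, and $E_{\rm tun}(0,\gamma,B)<1/2$ for $\gamma>1/8$.*

**Proof:** The second claim follows from Theorem 10. For the first, give each example a uniform label $y$, height $t$ and tag $\sigma\in\{-1,1\}$, all independent. If $0<t'\ominus t<1/2$, let $x$ own the pair and set $D=t+\zeta I(y\ne\sigma')$. Let $\tilde P_\pm$ be $P_\pm$ conditioned on $\sigma=y$, so that the densities are at most $2$.

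With probability $1/4$ an example owns its pairs with both prototypes, and the comparison is then correct. By exchangeability, the heights of the two owners are strictly in the correct order with probability $3/8$. They are distinct but within $\zeta$ of each other with probability at most $6\zeta$. So the problem is $(0,1/8-6\zeta,4)$-good.

The test label affects only distances equal to $t$ or $t+\zeta$. As in Theorem 6, the error is at least $(1-nk\zeta)/2$. □

Finally, the failure of fixed scales occurs for linearly separable classes under the Euclidean distance, in a dimension that does not grow with $k$ or $n$. We adapt Lenz's configuration of orthogonal circles, known from the study of repeated distances (Erdős, 1960; Avis et al., 1988).

**Proposition 12** *Let $c\equiv3\pmod4$ be prime, and let $\gamma=(1-1/c)^2/8$. For all $k,n$ and $\delta>0$, there is a linearly separable, strongly $(0,\gamma)$-good problem in Euclidean $\mathbb R^{2c+1}$ on which every learner with a fixed $k$-level scale and $n$ examples has error at least $1/2-\delta$.*

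For example, $c=3$ gives $\gamma=1/18$ in $\mathbb R^7$.

**Proof:** For $i,j\in\mathbb Z_c$, say that $i$ beats $j$ if $j-i$ is a nonzero square. This is the Paley tournament. Each vertex beats $(c-1)/2$ others, and any two vertices are both beaten by exactly $(c-3)/4$ vertices. So exactly $(c-1)/2$ vertices outside a given pair beat just one of its members.

Write $\mathbb R^{2c+1}$ as the orthogonal sum of $c$ planes and a line. Draw a type $i$, a unit vector $b\in\mathbb R^2$ and a label $y$, uniformly and independently. The example has component $b$ in plane $i$. In plane $j\ne i$ it has component $0$ if $i$ beats $j$, and $e=(1,0)$ otherwise. Its last coordinate is $y\sqrt\zeta/2$, which separates the classes.

A squared distance is a base value plus $\zeta I(y\ne y')$. The base value is $\|b-b'\|^2$ for equal types. It is $\|b-e\|^2+1+(c-1)/2$ if the type of $x$ beats that of $x'$.

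For fixed $x$, the law of the base value is the same for both classes and has an atom of mass $(c-1)/(2c)$. Goodness follows as in Proposition 7.

For a random pair, the law of the base value is atomless. So the largest mass of an interval of length $\zeta$ tends to zero with $\zeta$. With probability tending to one, uniformly over $k$-level scales, none of the test example's $n$ levels depends on its label. □

## 3. Conclusion and Discussion

Invariance under strictly increasing transformations does not extend to rounding, however many levels are used. For symmetric, strongly $(0,\gamma)$-good dissimilarities and equally likely classes, the best worst-case error rises from zero to $1/2-\gamma$ with tuned scales and to $m^*/2$ with a fixed scale. This is consistent with the accuracy that Wang et al. observed on rounded distances, but it shows that goodness with a modest $\gamma$ cannot by itself explain that accuracy.

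Some questions remain open. For $\varepsilon>0$ or $B>1$ we have the exact error only in the ranges stated in Theorems 8 and 10 and Proposition 11. Our upper bounds choose scales from knowledge of the problem, and the sample sizes given by Lemma 3 are very large. We also do not know whether the optimal errors can be approached with a number of levels that depends on $\gamma$ alone.
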